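\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thrm]{Definition}
\newtheorem{exam}[thrm]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\Av}{\operatorname{Av}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\Large\bf The spectrum of a product of randomly rotated matrices:\\
Bargmann cycles, an explicit external field,\\ and a hypotrochoid law for projections}
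\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bargmann invariant of $n$ pure states is an eigenvalue of the product of their projections. We study the whole spectrum of a product of $n\ge3$ large matrices, each conjugated by an independent Haar unitary. The factors need not be Hermitian, normal or invertible. We assume that they are bounded, that they converge in $*$-distribution to nonscalar limits, and that eigenspaces of the limits for nonzero eigenvalues have total codimension greater than one. The empirical eigenvalue law then converges almost surely to the Brown measure of the free product. Away from the origin, this measure satisfies the equilibrium conditions of a planar Coulomb gas, and these conditions determine it once its mass at the origin is known. The external field is a finite-dimensional minimum built from two laws of Haar-random vectors: that of the mean and variance of each factor, and that of the Gram matrix of a Bargmann cycle. The same field gives exponential bounds on the probability of an outlying eigenvalue. For $n$ projections of equal relative rank $t<1-1/n$ we solve the equilibrium problem. The $n$-th roots of the eigenvalues fill a hypotrochoid with an explicit density, there are no outliers, and the spectral radius has an explicit limit. The proof rests on the probability that a random state has small variance, and uses no separate estimate of the least singular value.
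\end{abstract}

\setcounter{tocdepth}{2}{\small\tableofcontents}

%===================================================%
\section{Introduction}
%===================================================%

If $\psi_1,\ldots,\psi_n$ are rank-one projections on $\C^d$, their product has at most one nonzero eigenvalue, the Bargmann invariant $\operatorname{Tr}(\psi_1\cdots\psi_n)$; see \cite{ZhangXie}. For mixed states, or for subspaces of higher dimension, this single number is replaced by a whole spectrum. The corresponding random object is
\begin{equation}\label{eq:M}
M=(U_nA_nU_n^\dagger)\cdots(U_1A_1U_1^\dagger),
\end{equation}
where $A_1,\ldots,A_n$ are given $d\times d$ matrices and $U_1,\ldots,U_n$ are independent Haar unitaries. Two positive factors give a real spectrum. With three or more, the eigenvalues spread into the complex plane, and their law is in general not rotation invariant. Asymptotic freeness gives the limits of the $*$-moments of $M$, but eigenvalues of non-normal matrices are not continuous functions of these moments.

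Zhang \cite{Zhang} computes exact laws for several scalar functions of random states. Two of them are treated there separately: the joint law of the mean and variance of an observable, and the law of a Bargmann cycle. We show that, taken together, laws of these two kinds govern the spectrum of \eqref{eq:M}.

The link is an eigenvector of $M$. Applying the factors to it one after another produces a closed cycle of $n$ lines. The mean and variance of each factor fix one edge of this cycle, and the geometric phase of the cycle enters the argument of the eigenvalue. The exponential cost of the cheapest cycle with eigenvalue $z$ turns out to be the external field that confines the spectrum.

\subsection{Main results}

Let $n\ge3$ be fixed and let $d\to\infty$. We assume that the $A_j$ are bounded and converge in $*$-distribution to nonscalar operators $a_j$. We also assume $\sum_j(1-b_j)>1$, where $b_j$ is the largest relative dimension of an eigenspace of $a_j$ with nonzero eigenvalue.

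\begin{enumerate}
\item \emph{The limit law} (Theorem~\ref{th:main}). The empirical eigenvalue law of $M$ converges almost surely to the Brown measure $\nu$ of the free product $a_n\cdots a_1$.

\item \emph{The external field} (Definition~\ref{def:Q} and Theorem~\ref{th:main}). For $z\ne0$ let
\[
Q(z)=\inf\Big\{\sum_{j=1}^n\big[J_j(m_j,s_j)+\log(s_j-|m_j|^2)\big]-\log\det G\Big\}.
\]
Here $J_j$ is the rate function of $(\langle A_j\rangle,\langle A_j^\dagger A_j\rangle)$ in a random pure state, and $G$ runs over Gram matrices of cycles compatible with $z$. The potential $u(z)=\int\log|z-z'|^2\,\dif\nu(z')$ satisfies
\[
u\le Q\ \text{ on }\C\setminus\{0\},\qquad u=Q\ \text{ on }\supp\nu\setminus\{0\}.
\]
These conditions and the number $\nu(\{0\})$ determine $\nu$. The probability of an eigenvalue in a compact set $F\not\ni0$ is at most $\exp(-d\inf_F(Q-u)+o(d))$.

\item \emph{Projections} (Theorem~\ref{th:proj}). Let the $A_j$ be projections of common rank $k$, with $k/d\to t\in(0,1-1/n)$. Let $\varrho\in(0,1)$ solve $1+\varrho+\cdots+\varrho^{n-1}=(1-t)^{-1}$. The $n$-th roots of the eigenvalues fill the region bounded by
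\[
w=t\zeta+(1-t)\zeta^{1-n},\qquad|\zeta|=\varrho^{-1/2},
\]
with an explicit density and without outliers. The spectral radius tends almost surely to $\varrho^{-n/2}\big(t+(1-t)\varrho^{n/2}\big)^n$.
\end{enumerate}

\subsection{Relation to previous work}

The product of two random projections is a Jacobi ensemble \cite{Collins}. For matrices invariant under independent left and right rotations, the limiting spectrum is described by the single ring theorem \cite{GKZ,RV}, and multiplicative random walks with such increments are analysed in \cite{Lima}. Products of centred elliptic matrices are treated in \cite{ORSV}, and the non-Hermitian sum of two projections in \cite{Zhou}. None of these results covers \eqref{eq:M} with general factors.

Equations for the expected limit can be obtained from the diagrammatic multiplication law of \cite{BJN}, or rigorously, at the level of Brown measures, from the subordination algorithm of \cite{BSS}. These methods do not prove that the eigenvalues converge. Strong asymptotic freeness \cite{CM} excludes eigenvalues away from the spectrum of the limiting operator, but does not identify that set. To our knowledge, Theorems~\ref{th:main} and~\ref{th:proj} go beyond the published results in these directions.

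Several ingredients are borrowed. The Dirichlet description of expectation values and the step-by-step conditioning of a Bargmann cycle follow \cite{Zhang}. Weighting an eigenvalue by the derivative of the characteristic polynomial is the Jacobian computation familiar from \cite{EKS}. Regularized inverse determinants were used to study non-Hermitian spectra in \cite{FK}. Letting one outlying direction carry part of a random vector is a device from rank-one spherical integrals \cite{GM}. Hypotrochoids also occur, for a different ensemble, in \cite{ARS}. Table~\ref{tab:status} separates these tools from our contribution.

\begin{table}[h]
\centering\small
\begin{tabular}{p{4.3cm}p{2.6cm}p{7.3cm}}
\hline
Statement & Status & Role\\
\hline
Lemmas~\ref{lem:dir}, \ref{lem:gram}, \ref{lem:conc} & Standard tools & Moment laws, Gram laws, concentration\\
Propositions~\ref{prop:lower}, \ref{prop:upper} & New & Two-sided control of small variances by $Q$\\
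Theorem~\ref{th:main} & Main theorem & Convergence, equilibrium conditions, outlier bound\\
Theorem~\ref{th:proj} & New for $n\ge3$ & Density, support and spectral radius for projections\\
\hline
\end{tabular}
\caption{Tools and results.}\label{tab:status}
\end{table}

Section~\ref{sect:prelim} defines the field and collects the tools. Section~\ref{sect:small} estimates the probability of a small variance, Section~\ref{sect:limit} deduces the limit law, and Section~\ref{sect:proj} treats projections.

%===================================================%
\section{Ensembles and the external field}\label{sect:prelim}
%===================================================%

\subsection{Assumptions and definitions}

Inner products are conjugate-linear in the first variable, and $|X|^2=X^\dagger X$ for an operator $X$. Positive constants $c,C$ do not depend on $d$ and may change from line to line. We assume the following.
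\begin{enumerate}
\item[(A1)] $n\ge3$, the norms of $A_j=A_j^{(d)}$ are bounded uniformly in $d$, and each $A_j$ converges in $*$-distribution to a nonscalar element $a_j$ of a von Neumann algebra with a faithful normal tracial state $\tau$.
\item[(A2)] $\sum_{j=1}^n(1-b_j)>1$, where $b_j=\sup_{\zeta\ne0}\tau\big(\mathbf 1_{\{0\}}(|a_j-\zeta|)\big)$.
\end{enumerate}
Condition (A2) holds, for instance, if every $b_j<2/3$. It places no restriction on the kernels. If the sum in (A2) were less than one, some eigenspaces of the $a_j$ would be forced to intersect. Since $a_j$ is nonscalar, $b_j<1$, so we can fix $\theta_j>0$ and $\vartheta>0$ with
\begin{equation}\label{eq:theta}
\sum_{j=1}^n\theta_j=1,\qquad \theta_j+2\vartheta<1-b_j .
\end{equation}

Take the $a_j$ to be $*$-free and put $a=a_n\cdots a_1$. The Brown measure $\nu$ of $a$ \cite{Brown} is the compactly supported probability measure such that
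\begin{equation}\label{eq:u}
u(z):=\tau\big(\log|a-z|^2\big)=\int\log|z-z'|^2\,\dif\nu(z'),\qquad z\in\C.
\end{equation}

For a matrix $A$ and a unit vector $x$, write
\[
Y_A(x)=(m,s)=\big(\ip{x}{Ax},\|Ax\|^2\big),\qquad v=s-|m|^2 .
\]
We call $v$ the variance. It satisfies $\|(A-\zeta)x\|^2=|m-\zeta|^2+v$ for every $\zeta\in\C$. To a real affine function $q(m,s)=q_0+2\Re(q_1m)+q_2s$ we associate the Hermitian matrix
\[
q(A)=q_0+q_1A+\bar q_1A^\dagger+q_2A^\dagger A,\qquad\text{so that}\quad \ip{x}{q(A)x}=q(Y_A(x)).
\]

Fix compact convex sets $\Sigma_j\subset\{(m,s)\in\C\times\R:|m|^2\le s\}$ such that every neighbourhood of $\Sigma_j$ contains the range of $Y_{A_j}$ for large $d$. One may always take $\{|m|^2\le s\le \sup_d\|A_j\|^2\}$. If $A_j$ is normal and its spectrum approaches the support of its limiting law $\mu_j$, one may take the convex hull of $\{(\lambda,|\lambda|^2):\lambda\in\supp\mu_j\}$. All our statements hold for every choice of the $\Sigma_j$.

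If $q>0$ on $\Sigma_j$, then $q(A_j)\ge c$ for large $d$, and hence $d^{-1}\log\det q(A_j)\to\tau(\log q(a_j))$. Define
\begin{equation}\label{eq:J}
J_j(y)=\sup\big\{\tau(\log q(a_j))-q(y)+1:\ q\text{ affine},\ q>0\text{ on }\Sigma_j\big\}.
\end{equation}
This function is nonnegative and lower semicontinuous. By separation, it equals $+\infty$ outside $\Sigma_j$.

\begin{definition}\label{def:Q}
Let $z\ne0$. A \emph{cycle for $z$} consists of points $y_j=(m_j,s_j)$ with $s_j>0$, $1\le j\le n$, and linearly independent unit vectors $x_0,\ldots,x_{n-1}\in\C^n$, such that, with $x_n:=(z/|z|)x_0$,
\[
\prod_{j=1}^ns_j=|z|^2,\qquad \ip{x_{j-1}}{x_j}=\gamma_j:=\frac{m_j}{\sqrt{s_j}}\quad(1\le j\le n).
\]
Let $G$ be the Gram matrix of $x_0,\ldots,x_{n-1}$ and let $v_j=s_j-|m_j|^2>0$. The \emph{cost} of the cycle is
\begin{equation}\label{eq:cost}
\sum_{j=1}^n\big[J_j(y_j)+\log v_j\big]-\log\det G .
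\end{equation}
The \emph{external field} $Q(z)$ is the infimum of the costs of all cycles for $z$.
\end{definition}

\begin{exam}
For three positive factors the Gram matrix can be eliminated. With $c_j=m_j^2/s_j$,
\[
\det G=1-c_1-c_2-c_3+2\sqrt{c_1c_2c_3}\,\cos(\arg z).
\]
\end{exam}

\subsection{The Dirichlet mechanism}

In this subsection $x$ is a Haar-random unit vector. We omit the index $j$ when only one factor is involved.

\begin{lem}\label{lem:dir}
\begin{enumerate}[(i)]
\item For every positive definite $d\times d$ matrix $S$, $\E\ip{x}{Sx}^{-d}=1/\det S$.
\item If $L<J(y)$, then $y$ has a neighbourhood $N$ such that $\Pr\{Y_A(x)\in N\}\le e^{-dL}$ for large $d$.
\item If $J(y)<\infty$ and $\delta>0$, there is a fixed $2\times2$ matrix $B$ such that, for large $d$,
\[
\Pr\{|Y_{A\oplus B}(x)-y|<\delta\}\ge e^{-d(J(y)+\delta)}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Evaluate $\int_{\C^d}e^{-\ip{g}{Sg}}\dif g=\pi^d/\det S$ in polar coordinates.

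(ii) Choose $q>0$ on $\Sigma$ with $\tau(\log q(a))-q(y)+1>L$. By (i), Markov's inequality and $r\le e^{r-1}$,
\[
\Pr\{q(Y_A(x))\le r\}\le e^{d(r-1)}/\det q(A)\qquad(r\in\R).
\]
Take $r$ slightly larger than $q(y)$.

(iii) Identify affine functions with vectors in Euclidean $\R^4$. For small $\eta>0$, maximize
\[
\tau(\log q(a))-q(y)+1-\tfrac\eta2|q|^2\qquad\text{over }\{q:q\ge\eta\text{ on }\Sigma\}.
\]
This expression is at most $J(y)-\frac\eta2|q|^2$, and it is $O(\eta)$ at $q=1$. Hence a maximizer $q$ exists, and $\eta|q|=O(\sqrt\eta)$.

The cone dual to the affine functions that are nonnegative on $\Sigma$ consists of the nonnegative multiples of point evaluations on $\Sigma$. Put $h=q(a)^{-1}$. The optimality conditions therefore give $\beta\ge0$ and $y'=(m',s')\in\Sigma$ with $\beta q(y')=\beta\eta$ and
\begin{equation}\label{eq:kkt}
\tau\big(h\,q'(a)\big)+\beta q'(y')=q'(y)+\eta\,q\cdot q'\qquad\text{for all affine }q'.
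\end{equation}
The choice $q'=1$ gives $\tau(h)+\beta=1+O(\sqrt\eta)$. The choice $q'=q$ gives $q(y)\le1+\beta\eta$, so that $\tau(\log q(a))\le J(y)+O(\eta)$.

Choose $B$ with $Be_1=m'e_1+\sqrt{s'-|m'|^2}\,e_2$, so that $Y_B(e_1)=y'$. Write $x=g/\|g\|$, where $g=(g',g'')\in\C^d\oplus\C^2$ is Gaussian with covariance $1/d$. Consider the tilted law under which $g'$ has covariance $q(A)^{-1}/d$. Under this law $\ip{g'}{q'(A)g'}\to\tau(hq'(a))$ in probability for every $q'$, since the variances are $O(1/d)$. The density of the original law with respect to the tilted law is
\[
\frac{e^{d\ip{g'}{(q(A)-1)g'}}}{\det q(A)}=\exp\Big(-d\big[\tau(\log q(a))+\tau(h)-1+o(1)\big]\Big)
\]
on events of tilted probability tending to one. Independently, $\|g''-\sqrt\beta\,e_1\|<\eta$ with probability at least $e^{-d(\beta+O(\eta))}$. On the intersection of these events, \eqref{eq:kkt} shows that $Y_{A\oplus B}(x)=y+O(\sqrt\eta)$. This intersection has probability at least $e^{-d(J(y)+O(\sqrt\eta))}$. Take $\eta$ small.
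\end{proof}

Assumption (A2) enters only through the next lemma.

\begin{lem}\label{lem:tail}
Fix $s_*>0$, and let $\theta=\theta_j$.
\begin{enumerate}[(i)]
\item If $s\ge s_*$ and $v=s-|m|^2>0$, then $J(m,s)\ge-(\theta+2\vartheta)\log v-C$.
\item For $(m,s)=Y_A(x)$, all large $d$ and all $\eta>0$,
\[
\E\big[v^{-\theta d-n};\ s\ge s_*,\ v\le\eta\big]\le C^d\eta^{\vartheta d}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For each $\zeta\ne0$ there is $c>0$ such that the law of $|a-\zeta|$ gives mass more than $\theta+2\vartheta$ to $(2c,\infty)$. The same then holds for the singular values of $A-\zeta$ when $d$ is large. Moving $\zeta$ by at most $c$ moves singular values by at most $c$. By compactness, for $\zeta$ in any fixed compact subset of $\C\setminus\{0\}$ and for all $\eta>0$,
\begin{equation}\label{eq:sv}
\min\Big\{\tau\big(\log(|a-\zeta|^2+\eta)\big),\ \tfrac1d\log\det(|A-\zeta|^2+\eta)\Big\}\ge(1-\theta-2\vartheta)\log\eta-C .
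\end{equation}

For (i) we may assume $(m,s)\in\Sigma$ and, since $J\ge0$, also $v\le s_*/2$. Then $m$ lies in a fixed annulus. Apply \eqref{eq:J} with $q(a)=(|a-m|^2+v)/(2v)$, for which $q(m,s)=1$, and use \eqref{eq:sv}.

For (ii) let first $\eta\le s_*/2$. On the event in question $m$ lies in a fixed annulus. Cover it by $C/\eta$ disks of radius $\sqrt\eta$ centred in the annulus. If $m$ lies in the disk with centre $\zeta$, then $\ip{x}{(|A-\zeta|^2+\eta)x}\le3\eta$. Lemma~\ref{lem:dir}(i) and \eqref{eq:sv} give
\[
\Pr\{s\ge s_*,\ v\le\eta\}\le C^d\eta^{(\theta+2\vartheta)d-1}.
\]
After enlarging $C$ this holds for all $\eta$. Since $v$ is bounded, summing over dyadic ranges of $v$ proves (ii).
\end{proof}

\subsection{The Gram mechanism}

Gram--Schmidt orthogonalization shows that any unit vectors $e_0,\ldots,e_l$ satisfy
\begin{equation}\label{eq:hadamard}
\det\big(\ip{e_i}{e_{i'}}\big)_{i,i'=0}^l\le\prod_{i=1}^l\big(1-|\ip{e_{i-1}}{e_i}|^2\big).
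\end{equation}

\begin{lem}\label{lem:lsc}
The function $Q:\C\setminus\{0\}\to(-\infty,+\infty]$ is lower semicontinuous. The infimum defining $Q(z)$ is attained whenever it is finite.
\end{lem}

\begin{proof}
Let $z$ range over a compact set not containing $0$. A cycle of finite cost has $y_j\in\Sigma_j$, so $s_*\le s_j\le C$ for some $s_*>0$. Cut the cycle at its $k$-th edge and apply \eqref{eq:hadamard}. This gives $\det G\le\prod_{j\ne k}(1-|\gamma_j|^2)$. Take the geometric mean over $k$ with weights $\theta_k$, and use $1-|\gamma_j|^2=v_j/s_j$. By Lemma~\ref{lem:tail}(i), the cost is at least
\[
\sum_j\big[J_j(y_j)+\theta_j\log v_j\big]-C\ \ge\ -2\vartheta\sum_j\log v_j-C .
\]
Thus the cost is bounded below, and on each sublevel set the $v_j$ and $\det G$ are bounded away from zero. Since the $J_j$ are lower semicontinuous, the sublevel sets in the variables $(z,y,x)$ are compact. Both assertions follow.
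\end{proof}

Now let $x_0$ be a Haar vector in $\C^d$, independent of the $U_j$. Put $g_j=U_jA_jU_j^\dagger$ and define successively
\[
Y_j=(m_j,s_j)=Y_{g_j}(x_{j-1}),\qquad x_j=\frac{g_jx_{j-1}}{\sqrt{s_j}},\qquad\gamma_j=\ip{x_{j-1}}{x_j}=\frac{m_j}{\sqrt{s_j}} .
\]
For large $d$ the $A_j$ are nonscalar, so almost surely $s_j>0$ and $|\gamma_j|<1$. Let $H=(\ip{x_i}{x_k})_{i,k=0}^n$, $\omega=H_{0n}$ and $R=\prod_j\sqrt{s_j}$. Since $Mx_0=Rx_n$, the mean and variance of $M$ in the state $x_0$ are
\begin{equation}\label{eq:mv}
m_M=R\omega,\qquad v_M=R^2(1-|\omega|^2).
\end{equation}

\begin{lem}\label{lem:gram}
The $Y_j$ are independent, and $Y_j$ has the law of $Y_{A_j}(x)$ for a Haar vector $x$. For large $d$, conditionally on $Y=(Y_1,\ldots,Y_n)$, the entries $H_{ik}$ with $k\ge i+2$ have the density
\begin{equation}\label{eq:gram}
c_d\,(\det H)^{d-n-1}\prod_{j=1}^n(1-|\gamma_j|^2)^{2-d}\,\mathbf 1_{\{H>0\}},\qquad d^{-C}\le c_d\le d^C .
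\end{equation}
\end{lem}

\begin{proof}
By invariance, $Y_j$ is independent of the earlier steps. Given $Y_j$ and these steps, $x_j-\gamma_jx_{j-1}$ is uniform on the sphere of radius $\sqrt{1-|\gamma_j|^2}$ in $x_{j-1}^\perp$. This is also the law of $n+1$ independent Haar vectors conditioned on their consecutive inner products.

The Gram matrix of independent Haar vectors is a complex Wishart matrix normalized to have unit diagonal. Its density is
\[
\pi^{-n(n+1)/2}\prod_{k=1}^n\frac{(d-1)!}{(d-k-1)!}\,(\det H)^{d-n-1}.
\]
The consecutive inner products are independent, with density $\frac{d-1}\pi(1-|\gamma|^2)^{d-2}$. Division gives \eqref{eq:gram} for almost every $\gamma$. Both the conditional law and the formula are weakly continuous in $\gamma$ on the open polydisk, so they agree everywhere there.
\end{proof}

\subsection{Regularized determinants}

For $\eps>0$ set
\[
F_\eps(z)=\log\det(|M-z|^2+\eps^2),\qquad u_\eps(z)=\tau\big(\log(|a-z|^2+\eps^2)\big).
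\]
Then $u_\eps$ is continuous, and $u_\eps\downarrow u$ as $\eps\downarrow0$. Let
\[
T_z=\|(M-z)x_0\|^2=|m_M-z|^2+v_M .
\]
Writing $\E_{x_0}$ for the average over $x_0$ alone, Lemma~\ref{lem:dir}(i) gives
\begin{equation}\label{eq:inv}
e^{-F_\eps(z)}=\E_{x_0}(T_z+\eps^2)^{-d}.
\end{equation}

\begin{lem}\label{lem:conc}
Fix $\eps>0$. For every $z$,
\begin{equation}\label{eq:annealed}
\frac1d\log\E(T_z+\eps^2)^{-d}\longrightarrow-u_\eps(z).
\end{equation}
For every compact $Z\subset\C$ and $\delta>0$, we have $\Pr\{\sup_{Z}|F_\eps/d-u_\eps|>\delta\}\le e^{-cd^2}$ for large $d$.
\end{lem}

\begin{proof}
Voiculescu's asymptotic freeness theorem \cite{Voi} gives $\E F_\eps(z)/d\to u_\eps(z)$. The map $X\mapsto\log\det(|X|^2+\eps^2)$ is $\sqrt d/\eps$-Lipschitz for the Hilbert--Schmidt norm. Thus $F_\eps(z)$ is $C\sqrt d$-Lipschitz on $\mathrm U(d)^n$. Haar measure on this group satisfies a logarithmic Sobolev inequality with constant $6/d$ \cite{MM}, so Herbst's argument yields
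\[
\E e^{\beta(F_\eps(z)-\E F_\eps(z))}\le e^{C\beta^2}\qquad(\beta\in\R).
\]
The case $\beta=-1$, Jensen's inequality and \eqref{eq:inv} prove \eqref{eq:annealed}. The last assertion follows from Chernoff's bound and a finite net, because $F_\eps/d$ and $u_\eps$ are $1/\eps$-Lipschitz in $z$.
\end{proof}

%===================================================%
\section{Random states of small variance}\label{sect:small}
%===================================================%

A state of small variance is an approximate eigenvector, and by \eqref{eq:mv} its chain $x_0,\ldots,x_n$ almost closes. We first construct such chains from a given cycle.

\begin{prop}\label{prop:lower}
For every $z\ne0$, $u(z)\le Q(z)$.
\end{prop}

\begin{proof}
Fix a cycle for $z$ of finite cost, with data $y_j,\gamma_j,G$, and put $\omega_0=z/|z|$.

\textbf{Step 1: Opening the cycle.} For small $\eta>0$, form $G_\eta$ by multiplying the entries $(n-1,0)$ and $(0,n-1)$ of $G$ by $(1-\eta)^{-1/2}$. It is positive definite. As $n\ge3$, its entries $(j-1,j)$ are still $\gamma_j$ for $j\le n-1$. Take unit vectors $x'_0,\ldots,x'_{n-1}$ with Gram matrix $G_\eta$ and a unit vector $e$ orthogonal to them. Set
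\[
x'_n=\sqrt{1-\eta}\,\omega_0x'_0+\sqrt\eta\,e .
\]
The Gram matrix $H_\eta$ of $x'_0,\ldots,x'_n$ has superdiagonal $(\gamma_1,\ldots,\gamma_n)$, and
\[
\det H_\eta=\eta\det G_\eta,\qquad \big\||z|x'_n-zx'_0\big\|^2=2|z|^2\big(1-\sqrt{1-\eta}\big).
\]

\textbf{Step 2: The probability of nearby chains.} Fix $\eps>0$ and a small $\delta>0$. Replace each $A_j$ by the matrix $A_j\oplus B_j$ from Lemma~\ref{lem:dir}(iii). This does not change $a_j$ or $u_\eps$, and Lemmas~\ref{lem:gram} and~\ref{lem:conc} apply to the enlarged matrices.

Restrict the expectation in \eqref{eq:annealed} to the event that each $Y_j$ is within $\delta$ of $y_j$ and each $H_{ik}$, $k\ge i+2$, is within $\delta$ of the corresponding entry of $H_\eta$. The quantities $T_z$, $\det H$ and $\gamma_j$ are continuous in these variables. Use Lemma~\ref{lem:dir}(iii) and \eqref{eq:gram}, and let $d\to\infty$ and then $\delta\downarrow0$. We obtain
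\begin{multline*}
u_\eps(z)\le\sum_j\big[J_j(y_j)+\log(1-|\gamma_j|^2)\big]-\log(\eta\det G_\eta)\\
+\log\Big(2|z|^2\big(1-\sqrt{1-\eta}\big)+\eps^2\Big).
\end{multline*}
Let $\eps\downarrow0$ and then $\eta\downarrow0$. Since $|z|^2\prod_j(1-|\gamma_j|^2)=\prod_jv_j$, the right side tends to the cost \eqref{eq:cost}.
\end{proof}

The opposite estimate is the main technical step. It is uniform in the variance, however small the variance is compared with $1/d$.

\begin{prop}\label{prop:upper}
Let $z_0\ne0$ and $\ell<Q(z_0)$. There are an open disk $O$ centred at $z_0$ and numbers $\eta_0>0$, $d_0$ such that
\begin{equation}\label{eq:key}
\Pr\{m_M\in O,\ v_M\le\eta\}\le\eta^{d-1}e^{-d\ell}\qquad(0<\eta\le\eta_0,\ d\ge d_0).
\end{equation}
\end{prop}

\begin{proof}
Let $O$ have radius $\delta\le|z_0|/4$ and let $\eta_0=\delta^2$; we choose $\delta$ at the end. On the event in \eqref{eq:key} we have $R\ge|z_0|/2$ and $|\omega|\ge1/2$. As the $s_j$ are bounded above, we also have $s_j\ge s_*$ for some $s_*>0$ independent of $\delta$.

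\textbf{Step 1: The power of $\eta$.} Condition on $Y$. From $\|x_n-\omega x_0\|^2=1-|\omega|^2\le C\eta$ we get three restrictions.
\begin{itemize}
\item The entry $\omega$ lies in an annulus of area at most $C\eta$.
\item Given $\omega$, the entry $H_{n-1,0}$ lies within $C\sqrt\eta$ of $\gamma_n/\omega$.
\item For $1\le i\le n-2$, the entry $H_{in}$ lies within $C\sqrt\eta$ of $\omega H_{i0}$.
\end{itemize}
Since $n\ge3$, these restrictions concern $n$ distinct integration variables of \eqref{eq:gram}. Hence the domain of integration has volume at most $C\eta^n$.

Define
\[
\Phi_\delta(Y)=\frac1{\prod_jv_j}\,\sup_H\frac{\det H}{1-|\omega|^2}.
\]
The supremum is over positive definite $H$ with unit diagonal and superdiagonal $(\gamma_j)$ such that $|R\omega-z_0|<\delta$ and $R^2(1-|\omega|^2)\le\delta^2$. We put $\Phi_\delta=0$ if there is no such $H$. On our event,
\[
\det H\le\eta\,\Phi_\delta(Y)\prod_j(1-|\gamma_j|^2).
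\]
Therefore \eqref{eq:gram} gives
\begin{equation}\label{eq:reduced}
\Pr\{m_M\in O,\ v_M\le\eta\}\le d^C\eta^{d-1}\,\E\Big[\Phi_\delta(Y)^{d-n-1}\prod_jv_j^{1-n}\Big].
\end{equation}
The expectation does not involve $\eta$. Fix $\ell'\in(\ell,Q(z_0))$. It suffices to bound the expectation by $Ce^{-d\ell'}$.

\textbf{Step 2: Chains with a short edge.} Apply \eqref{eq:hadamard} to the list $x_k,\ldots,x_n,x_0,\ldots,x_{k-1}$. It gives
\[
\det H\le(1-|\omega|^2)\prod_{j\ne k}(1-|\gamma_j|^2)\qquad(1\le k\le n).
\]
The geometric mean with weights $\theta_k$ yields $\Phi_\delta\le C\prod_jv_j^{-\theta_j}$. So the integrand in \eqref{eq:reduced} is at most $C^d\prod_jv_j^{-\theta_jd-n}\mathbf 1_{\{s_j\ge s_*\}}$. By independence and Lemma~\ref{lem:tail}(ii), the event $\{\min_jv_j\le v_*\}$ contributes at most $C^dv_*^{\vartheta d}$. Choose $v_*>0$, independent of $\delta$, so that this is at most $e^{-d\ell'}$.

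\textbf{Step 3: The remaining chains.} The remaining values of $Y$ lie in a compact set $\mathcal K$ on which every $v_j\ge v_*$. For $y\in\mathcal K$, let $\Phi(y)$ be the supremum of $\det G/\prod_jv_j$ over the cycles for $z_0$ with moment data $y$, or $0$ if there are none. We claim that
\begin{equation}\label{eq:usc}
\limsup_{y'\to y,\ \delta\downarrow0}\Phi_\delta(y')\le\Phi(y).
\end{equation}
Indeed, $\det H/(1-|\omega|^2)$ is at most the determinant of the leading $n\times n$ block of $H$. Along a convergent sequence of matrices $H$ admitted in \eqref{eq:usc}, we have $R\to|z_0|$ and $\omega\to z_0/|z_0|$. The limiting block is thus either singular or the Gram matrix of a cycle for $z_0$. This proves the claim.

By Definition~\ref{def:Q}, $\sum_jJ_j(y_j)-\log\Phi(y)\ge Q(z_0)>\ell'$. Hence there are real numbers $L_j<J_j(y_j)$ and $L>\log\Phi(y)$ with $\sum_jL_j-L>\ell'$. By Lemma~\ref{lem:dir}(ii) and \eqref{eq:usc}, the point $y$ has a neighbourhood of probability at most $e^{-d\sum_jL_j}$ on which $\Phi_\delta\le e^L$ for all small $\delta$. Its intersection with $\mathcal K$ contributes at most $Ce^{-d\ell'}$ to the expectation. Cover $\mathcal K$ by finitely many such neighbourhoods, and take $\delta$ small enough for all of them.
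\end{proof}

%===================================================%
\section{The limit law and its equilibrium problem}\label{sect:limit}
%===================================================%

\begin{thrm}\label{th:main}
Assume \textup{(A1)} and \textup{(A2)}. Let $\nu_d$ be the empirical eigenvalue law of \eqref{eq:M}, and let $\nu$ and $u$ be as in \eqref{eq:u}.
\begin{enumerate}[(i)]
\item Almost surely, $\nu_d\to\nu$ weakly.
\item For every compact $F\subset\C\setminus\{0\}$,
\[
\limsup_{d\to\infty}\frac1d\log\Pr\{\spec M\cap F\ne\emptyset\}\le-\inf_F(Q-u).
\]
In particular, almost surely every neighbourhood of $\{0\}\cup\{u=Q\}$ contains $\spec M$ for all large $d$.
\item We have $u\le Q$ on $\C\setminus\{0\}$ and $u=Q$ on $\supp\nu\setminus\{0\}$. Hence $\nu=\Delta Q/(4\pi)$, in the sense of distributions, on the interior of $\supp\nu\setminus\{0\}$.
\item The measure $\nu$ is the only compactly supported probability measure that has mass $\nu(\{0\})$ at the origin and whose potential satisfies the two conditions in \textup{(iii)}. If $\tau(\log|a_j|)>-\infty$ for all $j$, then $\nu(\{0\})=0$.
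\end{enumerate}
\end{thrm}

\begin{proof}
Write $p(z)=\det(z-M)$ and $u^{(d)}=d^{-1}\log|p|^2$, and let $\dif A$ be area measure.

\textbf{Step 1: Convergence.} Since $u^{(d)}\le F_\eps/d$, Lemma~\ref{lem:conc} shows that almost surely $\limsup_du^{(d)}\le u$ everywhere.

For the lower bound take $z_0,\ell,O,\eta_0$ as in Proposition~\ref{prop:upper}. Let $O'$ be the concentric disk with half the radius, and decrease $\eta_0$ until $\sqrt{\eta_0}$ is smaller than the radius of $O'$. Since $T_z=|m_M-z|^2+v_M$, we have for $\eta\le\eta_0$
\[
\int_{O'}\Pr\{T_z\le\eta\}\,\dif A(z)\le\pi\eta\Pr\{m_M\in O,\ v_M\le\eta\}\le\pi\eta^de^{-d\ell}.
\]
Put $\eps_d=e^{-d^2}$. Integration by parts gives
\begin{equation}\label{eq:near}
\int_{O'}\E\big[(T_z+\eps_d^2)^{-d};\,T_z\le\eta_0\big]\dif A(z)\le\pi e^{-d\ell}\Big(1+d\int_0^{\eta_0}\frac{\dif\eta}{\eta+\eps_d^2}\Big)\le Cd^3e^{-d\ell}.
\end{equation}
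For any fixed $\eps>0$, \eqref{eq:annealed} and $u_\eps\ge u$ give
\begin{equation}\label{eq:far}
\E\big[(T_z+\eps_d^2)^{-d};\,T_z>\eta_0\big]\le\Big(1+\frac{\eps^2}{\eta_0}\Big)^d\E(T_z+\eps^2)^{-d}\le e^{-d(u(z)-\eps^2/\eta_0-o(1))}.
\end{equation}

Let $\delta>0$. After multiplication by $e^{d(\ell-\delta)}$, the bounds \eqref{eq:near} are summable in $d$. After multiplication by $e^{d(u(z)-\delta)}$, so are the bounds \eqref{eq:far}, provided $u(z)$ is finite and $\eps$ is small. By Fubini's theorem and \eqref{eq:inv}, almost surely
\[
\liminf_d\frac1dF_{\eps_d}(z)\ge\min\{\ell,u(z)\}\qquad\text{for almost every }z\in O'.
\]
Expanding the determinant shows that $e^{F_{\eps_d}(z)}\le|p(z)|^2+C^d\eps_d^2$. The same lower bound therefore holds for $\liminf_du^{(d)}(z)$.

For each rational $\ell$, countably many disks $O'$ cover $\{Q>\ell\}$. By Proposition~\ref{prop:lower}, this set contains $\{u>\ell\}\setminus\{0\}$. Consequently, almost surely $u^{(d)}\to u$ almost everywhere.

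The measures $\nu_d$ are supported in a fixed disk. Along a weakly convergent subsequence their potentials converge in $L^1_{\rm loc}$ to the potential of the limit. That potential equals $u$ almost everywhere, so the limit is $\nu$. This proves (i).

\textbf{Step 2: Eigenvalues force small variances.} Fix $M$. Let $z_*$ be an eigenvalue in an open set $O$, with unit eigenvector $e$. Let $M'$ be the compression of $M$ to $e^\perp$, so that $|\det(M'-z_*)|=|p'(z_*)|$.

Parametrize lines by $x_0=(e+y)/\|e+y\|$ with $y\in e^\perp$. In this chart Haar measure has density $(d-1)!\,\pi^{1-d}(1+\|y\|^2)^{-d}$. For $\zeta=z_*+\ip{e}{My}$,
\[
\sqrt{v_M}\le\|(M-\zeta)(e+y)\|\le\|(M'-z_*)y\|+\|M\|\,\|y\|^2 .
\]
Also $m_M\to z_*$ as $y\to0$. Rescale $y$ by $\sqrt\eta$ and use Fatou's lemma. Since the unit ball of $\C^{d-1}$ has volume $\pi^{d-1}/(d-1)!$,
\[
\liminf_{\eta\downarrow0}\eta^{1-d}\,{\Pr}_{x_0}\{m_M\in O,\ v_M\le\eta\}\ge|p'(z_*)|^{-2}.
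\]
The right side is $+\infty$ at a multiple eigenvalue. Now take $O$ from Proposition~\ref{prop:upper} and apply Fatou's lemma again, this time in $M$. For large $d$,
\begin{equation}\label{eq:kacrice}
\E\max_{z_*\in\spec M\cap O}|p'(z_*)|^{-2}\le e^{-d\ell},
\end{equation}
where an empty maximum is $0$.

\textbf{Step 3: Outliers and equilibrium.} Let $z_0\ne0$, $\ell<Q(z_0)$ and $\ell_1>u(z_0)$. Choose $\eps$ with $u_\eps(z_0)<\ell_1$. Shrink $O$ until $u_\eps<\ell_1$ on the closed concentric disk of twice the radius. By Lemma~\ref{lem:conc}, outside an event of probability $e^{-cd^2}$ we have $|p|^2\le e^{d\ell_1}$ on that disk. Cauchy's estimate then gives $|p'|^2\le Ce^{d\ell_1}$ on $O$. With \eqref{eq:kacrice},
\[
\Pr\{\spec M\cap O\ne\emptyset\}\le Ce^{-d(\ell-\ell_1)}+e^{-cd^2}.
\]
A finite cover of $F$ gives the bound in (ii). The function $Q-u$ is nonnegative and lower semicontinuous, so the Borel--Cantelli lemma gives the rest of (ii). Statement (iii) follows from (i), (ii) and Proposition~\ref{prop:lower}.

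\textbf{Step 4: Uniqueness.} Let $\sigma_1,\sigma_2$ be two measures as in (iv), with potentials $u_1,u_2$. On $\supp\sigma_i\setminus\{0\}$, the upper semicontinuous function $u_i$ agrees with the lower semicontinuous function $Q$. Its restriction to this set is therefore finite and continuous. By the continuity principle \cite[Theorem~3.1.3]{Ransford}, $u_i$ is continuous on $\C\setminus\{0\}$.

The function $f=\max\{u_1-u_2,0\}$ vanishes on $\supp\sigma_2\setminus\{0\}$, and it is subharmonic on the rest of $\C\setminus\{0\}$. Being nonnegative, it is subharmonic on all of $\C\setminus\{0\}$. Its mean over $|z|=r$ is thus a convex function of $\log r$. This mean tends to $0$ as $r\to\infty$. It is $o(\log(1/r))$ as $r\to0$, because the atoms at the origin cancel. Such a convex function vanishes identically. Hence $u_1\le u_2$, and by symmetry $\sigma_1=\sigma_2$.

Finally, multiplicativity of the Fuglede--Kadison determinant gives $u(0)=2\sum_j\tau(\log|a_j|)$. If this is finite, $\nu$ has no atom at $0$.
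\end{proof}

\begin{exam}
Let $\rho_1,\ldots,\rho_n$, $n\ge3$, be independent induced random states on $\C^d$, with environment dimensions $K_j$ such that each $K_j/d$ has a finite positive limit. Almost surely the matrices $d\rho_j$ are bounded and have Marchenko--Pastur limits, so $b_j=0$. Conditioning on their spectra, we can apply Theorem~\ref{th:main} to $d^n\rho_n\cdots\rho_1$.
\end{exam}

%===================================================%
\section{Products of random projections}\label{sect:proj}
%===================================================%

In this section all $A_j$ are orthogonal projections of rank $k$, and $k/d\to t\in(0,1-1/n)$. Then $b_j=t$, so (A2) holds.

Let $\Av$ denote the average over the $n$-th roots of unity $\lambda$. Let $\Pi$ be the interior of their convex hull. For $w\in\Pi$ define
\begin{equation}\label{eq:I}
I(w)=\min\big\{-\Av\log\pi_\lambda:\ \pi_\lambda>0,\ \Av\pi_\lambda=1,\ \Av(\lambda\pi_\lambda)=w\big\}.
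\end{equation}
With $h_t=-t\log t-(1-t)\log(1-t)$, put
\[
V(w)=I(w)+t\log(1-|w|^2)-h_t,
\]
and let $V=+\infty$ outside $\Pi$. Let $\varrho\in(0,1)$ solve $1+\varrho+\cdots+\varrho^{n-1}=(1-t)^{-1}$, and set
\[
W(\zeta)=t\zeta+(1-t)\zeta^{1-n}.
\]
The arithmetic--geometric mean inequality gives
\[
\frac t{1-t}=\varrho+\cdots+\varrho^{n-1}>(n-1)\varrho^{n/2}.
\]
On $|\zeta|\ge\varrho^{-1/2}$ the map $\zeta\mapsto\zeta^{1-n}$ is $(n-1)\varrho^{n/2}$-Lipschitz. So $W$ is injective there, with nonzero derivative. The image of $|\zeta|=\varrho^{-1/2}$ is a smooth Jordan curve $\Gamma$, a hypotrochoid, and $W$ maps $|\zeta|>\varrho^{-1/2}$ conformally onto its exterior. Let $\Omega$ be the closed region bounded by $\Gamma$.

\begin{thrm}\label{th:proj}
Let $n\ge3$. Let $M$ be a product of $n$ independent Haar projections of common rank $k$, with $k/d\to t\in(0,1-1/n)$. Then $0\in\Omega\subset\Pi$, and
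\begin{equation}\label{eq:sigma}
\dif\sigma(w)=\frac1\pi\Big(\frac14\Delta I(w)-\frac t{(1-|w|^2)^2}\Big)\mathbf 1_\Omega(w)\,\dif A(w)
\end{equation}
is a measure of mass $t$ whose density is strictly positive on $\Omega$. Almost surely the following hold.
\begin{enumerate}[(i)]
\item The law $\nu_d$ converges weakly to $(1-t)\delta_0$ plus the image of $\sigma$ under $w\mapsto w^n$.
\item The set $\spec M$ converges in the Hausdorff metric to $\{w^n:w\in\Omega\}$.
\item The spectral radius of $M$ tends to $\varrho^{-n/2}\big(t+(1-t)\varrho^{n/2}\big)^n$.
\end{enumerate}
\end{thrm}

\subsection{The optimal cycle is equilateral}

Take $\Sigma_j=\{(c,c):0\le c\le1\}$.

\begin{lem}\label{lem:equi}
For $w\ne0$, $Q(w^n)=(1-t)\log|w^n|^2+nV(w)$.
\end{lem}

\begin{proof}
Formula \eqref{eq:J} gives $J_j(c,c)=t\log\frac tc+(1-t)\log\frac{1-t}{1-c}$. A cycle for $z$ of finite cost has $\gamma_j=\sqrt{c_j}$, and its Bargmann invariant $\ip{x_0}{x_1}\cdots\ip{x_{n-1}}{x_0}$ equals $\bar z$. Conversely, independent unit vectors with this invariant become a cycle for $z$ after a change of phases. Conjugating the vectors, we obtain
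\begin{equation}\label{eq:Qproj}
Q(z)=(1-t)\log|z|^2-nh_t+\inf\Big\{t\sum_j\log(1-c_j)-\log\det G\Big\}.
\end{equation}
The infimum is over independent unit vectors with Bargmann invariant $z$, and $c_j=|\ip{x_{j-1}}{x_j}|^2$ with indices modulo $n$. By Lemma~\ref{lem:lsc} it is attained if such vectors exist.

Suppose that $c_j\ne c_{j+1}$ at a minimizer. Put $\kappa=|\ip{x_{j-1}}{x_{j+1}}|^2$, and let
\[
D=1-\kappa-c_j-c_{j+1}+2\Re\big(\ip{x_{j-1}}{x_j}\ip{x_j}{x_{j+1}}\ip{x_{j+1}}{x_{j-1}}\big)
\]
be the Gram determinant of $x_{j-1},x_j,x_{j+1}$. By \eqref{eq:hadamard}, $0<D\le E:=(1-c_j)(1-c_{j+1})$. If $G^{(j)}$ is $G$ with the index $j$ deleted, then
\[
\det G\le\frac{D\det G^{(j)}}{1-\kappa}.
\]
Equality holds when the component of $x_j$ orthogonal to its two neighbours is orthogonal to all the other vectors.

Replace the two inner products at $x_j$ by numbers of equal modulus with the same product. This lowers $c_j+c_{j+1}$ by some $\delta>0$, and so raises both $D$ and $E$ by $\delta$. Since $D+\delta>0$, a new unit vector $x_j$ realizes these inner products, and we can choose it to give equality above. The Bargmann invariant is unchanged. But
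\[
\frac{D+\delta}D\ge\frac{E+\delta}E>\Big(\frac{E+\delta}E\Big)^t,
\]
so the expression in \eqref{eq:Qproj} has decreased. This is a contradiction.

Thus all $c_j$ are equal. If $z=w^n$, we can change phases so that every cyclic entry $G_{j-1,j}$ equals $w$. By concavity of $\log\det$, averaging $G$ over cyclic shifts does not lower its determinant. So we may take $G$ circulant. The eigenvalue lists of positive definite circulant matrices with diagonal $1$ and cyclic superdiagonal $w$ are exactly the lists $(\pi_\lambda)$ in \eqref{eq:I}.
\end{proof}

\subsection{Positivity of the density}

The minimizer in \eqref{eq:I} is characterized by its Lagrange condition: $\pi_\lambda=1/f(\lambda)$ for a real affine function $f$ on $\C$. The constraints force $f(w)=1$. Differentiating \eqref{eq:I}, we get
\begin{equation}\label{eq:f}
f(\lambda)=1-2\Re\big(\xi(\lambda-w)\big),\qquad I(w)=\Av\log f,\qquad\partial_wI=\xi .
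\end{equation}
These quantities are smooth in $w\in\Pi$.

For $|\alpha|<1$, put $r=|\alpha|^2$, $N=1+r+\cdots+r^{n-1}$ and $\Lambda=|1-\alpha^n|^2/N$. Summing geometric series gives
\[
\Av\frac1{|\lambda-\alpha|^2}=\frac1\Lambda,\qquad\Av\frac1{\lambda-\alpha}=\frac{\alpha^{n-1}}{1-\alpha^n}.
\]
On the unit circle, $|\lambda-\alpha|^2/\Lambda$ is the restriction of an affine function. It is therefore the function $f$ belonging to the point
\begin{equation}\label{eq:walpha}
w(\alpha)=\alpha+\frac{\bar\alpha^{n-1}(1-\alpha^n)}N=\Big(1-\frac1N\Big)\zeta+\frac{\zeta^{1-n}}N,\qquad\zeta=\frac1{\bar\alpha}.
\end{equation}
At $w=w(\alpha)$,
\begin{equation}\label{eq:var}
1-|w|^2=\Av\frac{|\lambda-w|^2}{f}=\Lambda-|w-\alpha|^2=\Big(1-\frac{r^{n-1}}N\Big)\Lambda .
\end{equation}
By \eqref{eq:walpha}, the circle $|\alpha|^2=\varrho$ is mapped homeomorphically onto $\Gamma$. By the winding number, every point of $\Omega$ has the form $w(\alpha)$. In particular $\Omega\subset\Pi$. Also $0\in\Omega$, because $W$ has no zero on $|\zeta|\ge\varrho^{-1/2}$.

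\begin{lem}\label{lem:positive}
On $\Omega$, $\ \frac14\Delta I\ge(1-\frac1n)(1-|w|^2)^{-2}$. Hence $\Delta V>0$ on $\Omega$.
\end{lem}

\begin{proof}
Let $g=-\partial_{\bar w}f$. It is a linear combination of $1,\lambda,\bar\lambda$, and by \eqref{eq:f} its coefficient of $\lambda$ is the real number $\frac14\Delta I$. Differentiate the identities $\Av(1/f)=1$, $\Av(\lambda/f)=w$ and $\Av(\bar\lambda/f)=\bar w$. This gives
\[
\Av(g/f^2)=\Av(g\lambda/f^2)=0,\qquad\Av(g\bar\lambda/f^2)=1.
\]
It follows that $\Av(|g|^2/f^2)=\frac14\Delta I$. It also follows that $\Av(g\bar\psi/f^2)=1$ for $\psi=\bar\lambda(\lambda-\alpha)(\lambda-w)$. At $w=w(\alpha)$ we have $\Av(|\psi|^2/f^2)=\Lambda(1-|w|^2)$. By the Cauchy--Schwarz inequality and \eqref{eq:var},
\[
\frac14\Delta I\ge\frac1{\Lambda(1-|w|^2)}=\frac{1-r^{n-1}/N}{(1-|w|^2)^2}\ge\frac{1-1/n}{(1-|w|^2)^2}.
\]
Finally, $\frac14\Delta\log(1-|w|^2)=-(1-|w|^2)^{-2}$ and $t<1-1/n$.
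\end{proof}

\subsection{The potential outside the hypotrochoid}

For $w=W(\zeta)$ with $|\zeta|\ge\varrho^{-1/2}$, define
\[
\varphi(w)=\Av\log|\zeta-\lambda|^2-(1-t)\log|\zeta-w|^2-2h_t .
\]
The relation $w=W(\zeta)$ can be rewritten as
\begin{equation}\label{eq:saddle}
\Av\frac1{\zeta-\lambda}=\frac{1-t}{\zeta-w}.
\end{equation}
Thus $\varphi$ is harmonic, and $\partial_w\varphi=(1-t)/(\zeta-w)$. Since $\zeta\sim w/t$ at infinity, $\varphi(w)=t\log|w|^2+o(1)$ there.

\begin{lem}\label{lem:outside}
The functions $\varphi$ and $V$ agree to first order on $\Gamma$, and $\varphi<V$ outside $\Omega$.
\end{lem}

\begin{proof}
Let $w=W(\zeta)\in\Pi$. Put $X=|\zeta-w|^2$, $Z=1-|w|^2$, and
\[
\tilde\xi=\frac{1-t}{\zeta-w}+\frac{t\bar w}Z,\qquad\kappa=\frac tZ-\frac{1-t}X.
\]
For $|\lambda|=1$ we have $|\lambda-w|^2=Z-2\Re(\bar w(\lambda-w))$. Expanding $|\zeta-\lambda|^2$ about $w$ then gives
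\begin{equation}\label{eq:ftilde}
\tilde f(\lambda):=1-2\Re\big(\tilde\xi(\lambda-w)\big)=\frac{1-t}X|\zeta-\lambda|^2+\kappa|\lambda-w|^2 .
\end{equation}
By \eqref{eq:f}, $\partial_w(V-\varphi)=\xi-\tilde\xi$. So $w$ is a critical point of $V-\varphi$ exactly when $f=\tilde f$.

On $\Gamma$ we have $w=w(\alpha)$ with $\alpha=1/\bar\zeta$ and $N=(1-t)^{-1}$. By \eqref{eq:walpha} and \eqref{eq:var}, $X=(1-t)\Lambda/\varrho$ and $Z=t\Lambda/\varrho$. Therefore $\kappa=0$ and $\tilde f=|\lambda-\alpha|^2/\Lambda=f$, so the gradients agree. The values also agree, because
\[
V=\Av\log|\zeta-\lambda|^2+\log\frac{1-t}X+t\log\frac{tX}{1-t}-h_t=\varphi .
\]

Next suppose that $w\in\Pi\setminus\Omega$ is a critical point, so that $f=\tilde f$. Divide \eqref{eq:ftilde} by $(\zeta-\lambda)f$ and average:
\[
\Av\frac1{\zeta-\lambda}=\frac{1-t}{\zeta-w}+\kappa\,\Av\frac{|\lambda-w|^2}{(\zeta-\lambda)f}.
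\]
The last average is nonzero, since $\Re(\zeta/(\zeta-\lambda))>0$ for $|\zeta|>1$. So \eqref{eq:saddle} forces $\kappa=0$. Then $f$ is proportional to $|\lambda-\alpha|^2$ with $\alpha=1/\bar\zeta$, and hence $w=w(\alpha)$. Comparing \eqref{eq:walpha} with $W(\zeta)$ gives $N=(1-t)^{-1}$, that is, $|\zeta|=\varrho^{-1/2}$. This is a contradiction.

Finally, $V-\varphi$ vanishes on $\Gamma$. It tends to $+\infty$ at $\partial\Pi$, where some $\pi_\lambda$ must tend to zero. If it were nonpositive somewhere in $\Pi\setminus\Omega$, it would attain a minimum in that open set. We have just shown that there is no critical point there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:proj}]
Let $\hat\varphi=V$ on $\Omega$ and $\hat\varphi=\varphi$ elsewhere. By Lemma~\ref{lem:outside}, this piecewise smooth function is $C^1$. Its distributional Laplacian is therefore $4\pi\sigma$, whose density is positive on $\Omega$ by Lemma~\ref{lem:positive}. The behaviour of $\varphi$ at infinity shows that $\sigma$ has mass $t$ and that
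\[
\hat\varphi(w)=\int\log|w-w'|^2\,\dif\sigma(w').
\]

Let $\hat\nu$ be the measure in (i). Since $\sigma$ is invariant under multiplication by $n$-th roots of unity, the potential of $\hat\nu$ at $w^n$ is $(1-t)\log|w^n|^2+n\hat\varphi(w)$. By Lemmas~\ref{lem:equi} and~\ref{lem:outside}, this is at most $Q(w^n)$ for $w\ne0$, with equality exactly when $w\in\Omega$.

It remains to compute $\nu(\{0\})$. The rank of $M$ gives $\nu(\{0\})\ge1-t$. Write $g_j=E_jE_j^\dagger$, where the $E_j$ are independent Haar isometries of size $d\times k$. Apart from $d-k$ zeros, the eigenvalues of $M$ are those of a cyclic product of the matrices $E_{j+1}^\dagger E_j$.

Represent a Haar isometry as $X(X^\dagger X)^{-1/2}$, with $X$ a standard complex Gaussian $d\times k$ matrix, and let $X_0$ be the top $k\times k$ block of $X$. Then
\[
\E\log|\det E_{j+1}^\dagger E_j|^2=\E\log|\det X_0|^2-\E\log\det X^\dagger X\ge k\log k-Ck-k\log d\ge-Cd.
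\]
Here we used that $|\det X_0|^2$ is a product of gamma variables of shapes $1,\ldots,k$. All eigenvalues lie in the closed unit disk, so
\[
\E\,\nu_d\{|z|<\delta\}\le1-\frac kd+\frac C{\log(1/\delta)}.
\]
By Theorem~\ref{th:main}(i) and Fatou's lemma, $\nu(\{0\})=1-t$.

Theorem~\ref{th:main}(iv) now gives $\nu=\hat\nu$, which proves (i). Moreover,
\[
\{0\}\cup\{u=Q\}=\supp\nu=\{w^n:w\in\Omega\}.
\]
So (ii) follows from Theorem~\ref{th:main}(i) and (ii). For (iii), note that $|W|$ attains its maximum on $|\zeta|=\varrho^{-1/2}$ at $\zeta=\varrho^{-1/2}$.
\end{proof}

\begin{exam}[Three projections]
For $n=3$ the constraints in \eqref{eq:I} determine the weights. One finds $I=-\frac13\log D$, where $D=1-3|w|^2+2\Re(w^3)$. On $\Omega$ the density \eqref{eq:sigma} is
\[
\frac1\pi\Big(\frac1D+\frac{3|w^2-\bar w|^2}{D^2}-\frac t{(1-|w|^2)^2}\Big).
\]
With $z=w^3$, the equation $D=0$ reads $27|z|^2=(1+2\Re z)^3$. This is the curve bounding the Bargmann invariants of three pure states \cite{ZhangXie,Zhang}. For $t=\frac12$ we have $\varrho=(\sqrt5-1)/2$, and the spectral radius tends to
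\[
\frac{(1+\varrho^{3/2})^3}{8\varrho^{3/2}}\approx0.844 .
\]
This is the asymptotic contraction per sweep when a vector is projected cyclically onto three random half-dimensional subspaces.
\end{exam}

%===================================================%
\section{Concluding remarks}
%===================================================%

Under (A1) and (A2), the limiting spectrum of a product of randomly rotated matrices is controlled by the behaviour of a single random vector. Moment laws give the cost of each edge of an approximate eigenvector cycle, and the Gram determinant gives the cost of closing it. The resulting estimate \eqref{eq:key} yields both convergence and the equilibrium conditions. Three questions are left open.

\begin{itemize}
\item \textbf{Outliers.} Theorem~\ref{th:main}(ii) is only an upper bound. We do not know whether $Q-u$ is the exact rate when the $\Sigma_j$ are chosen minimally. We have identified the set $\{u=Q\}$ with $\supp\nu\setminus\{0\}$ only for projections.
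\item \textbf{Forced intersections.} We do not treat $\sum_j(1-b_j)\le1$, which includes projections with $t\ge1-1/n$. Atoms can then appear away from the origin, and Lemma~\ref{lem:tail} no longer controls short edges.
\item \textbf{Local statistics.} The equilibrium problem has the form that arises for random normal matrices. It is natural to ask whether the local correlations in the bulk are those of the Ginibre ensemble.
\end{itemize}

\end{document}
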